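\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Minimum Message Size of Uncoded Storage Constrained PIR with Integer Replication and Worst-Case Download}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Storage Constrained Private Information Retrieval (SC-PIR), each of $N$ databases holds at most $\mu KL$ uncoded bits of $K$ messages of $L$ bits, and a user retrieves one message while hiding its index from each database. For integer $t=\mu N$, Woolsey, Chen and Ji reached the capacity with $L=Nt^{K-1}$ and asked for the least possible $L$. We answer this question for all $K\ge2$ and all integers $2\le t\le N$, for zero-error schemes whose download is counted in the worst case. Let $n=N/\gcd(N,t)$ and $\Lambda=\lcm(n,t^{K-1})$. For $K\ge3$, the minimum is $\min\{nt^{K-1},(t-1)\Lambda\}$. For $K=2$, it is $\Lambda/2$ if $\Lambda/t$ is even and $\Lambda\ge N$, and $\Lambda$ otherwise. In the same setting we determine every message size at which the capacity can be met. The converse covers non-linear schemes and placements that differ between messages. We also determine all such sizes for rational non-integer $t>2$ when $K$ exceeds an explicit logarithmic threshold.
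\end{abstract}

\section{Introduction}
Private information retrieval (PIR), which goes back to Chor \textit{et al.} \cite{chor}, asks how a user can obtain one of $K$ messages from $N$ non-colluding databases when none of them may learn which one is wanted. The rate of a scheme is the message size $L$ divided by the download $D$, and the largest rate is the capacity. Write
\[
\sigma(s)=1+\frac1s+\cdots+\frac1{s^{K-1}},\qquad s\in\Z^+,
\]
and extend $\sigma$ to real $s\ge1$ by linear interpolation. Sun and Jafar proved that Full Storage PIR (FS-PIR) has capacity $1/\sigma(N)$ \cite{sjcap}, and that the smallest message size attaining it is $N^{K-1}$ when $D$ is the worst-case download \cite{sjopt}.

In Storage Constrained PIR (SC-PIR), a database keeps only a fraction $\mu=t/N$ of the message bits. Attia \textit{et al.} \cite{attia} showed that the capacity is $1/\sigma(t)$, using $L=\binom Nt t^K$ for integer $t$. Woolsey \textit{et al.} \cite{wcj} lowered this to $L=Nt^{K-1}$ by running separate FS-PIR schemes on groups of $t$ databases, and left the minimum $L$ as an open problem. Zhu \textit{et al.} \cite{zhu} gave a placement with only $n=N/\gcd(N,t)$ equal groups. Combined with \cite{sjopt}, it yields $L=nt^{K-1}$, which is the best size we know of for worst-case download.

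A second line of work constrains only the \emph{average} download. There, Tian \textit{et al.} \cite{tsc} reached the FS-PIR capacity with $L=N-1$; see \cite{zhou} and \cite{dornadula} for coded and colluding databases. Their code gives SC-PIR schemes with $L=N(t-1)$ \cite{wcjhet} and $L=n(t-1)$ \cite{zhu}. The latter is shown in \cite{zhu} to be optimal within a class of linear schemes that use equal-size packets and place all messages alike. For some queries, these schemes download more than $\sigma(t)L$ bits.

This paper keeps the stronger guarantee offered by the schemes of \cite{sjopt,attia,wcj}: no retrieval costs more than $\sigma(t)L$ bits. Let $L^*$ be the least message size for which this is possible.

\paragraph*{Our Contributions}
In the first three items, $t$ is an integer with $2\le t\le N$, and $\Lambda=\lcm(n,t^{K-1})$.
\begin{enumerate}
\item For $K\ge3$, we prove that
\begin{equation}\label{eq:main3}
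L^*=\min\{nt^{K-1},\,(t-1)\Lambda\}.
\end{equation}
The gain over $nt^{K-1}$ comes from correlating the queries of different groups. For $N=t^K$, the size $t^{2K-1}$ of \cite{wcj} and the size $t^{2K-2}$ from \cite{zhu,sjopt} drop to $(t-1)t^{K-1}$, which is less than $N$.
\item For $K=2$, we prove that
\begin{equation}\label{eq:main2}
L^*=\begin{cases}\Lambda/2,&\text{if $\Lambda/t$ is even and $\Lambda\ge N$},\\ \Lambda,&\text{otherwise}.\end{cases}
\end{equation}
Here the two messages are placed differently. For $N=t^2$ we obtain $L^*=t$, against $t^3$ in \cite{wcj} and $t(t-1)$ for the average-download scheme of \cite{zhu}.
\item We give necessary and sufficient conditions for the capacity to be attainable at a given $L$. The converse assumes neither linearity nor a common placement of the messages.
\item For rational non-integer $t>2$ with denominator $r$, we find $L^*$ and all other attainable sizes whenever $\lfloor t\rfloor^{K-2}\ge4Nr$.
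\end{enumerate}

\paragraph*{Notation Convention}
We write $[a]=\{1,\ldots,a\}$, $\Z_a$ for the integers modulo $a$, and $e_k$ for the $k$-th unit vector. Message bits are added modulo $2$, and entropies are in bits.

\section{Problem Formulation}
The messages $W_1,\ldots,W_K$, $K\ge2$, are independent and uniform on $\{0,1\}^L$. Database $j\in[N]$ stores a fixed set $Z_j$ of at most $\mu KL$ of these $KL$ bits, and $t=\mu N$. To retrieve $W_\theta$, the user draws queries $Q=(Q_1,\ldots,Q_N)$ from a finite set, independently of the messages. Database $j$ returns a binary string $A_j$ that is a function of $(Q_j,Z_j)$ and whose length is a function of $Q_j$. With $A=(A_1,\ldots,A_N)$, correctness means
\[
H(W_\theta\mid A,Q)=0,
\]
and privacy means that the distribution of each $Q_j$ does not depend on $\theta$.

As in \cite{sjopt}, $D$ is the largest total answer length over all $\theta$ and all queries of positive probability. Every scheme has $D\ge\sigma(t)L$ \cite{attia}. A scheme is \emph{capacity-achieving} if equality holds, and $L$ is \emph{admissible} if such a scheme exists. Thus $L^*$ is the least admissible size. For integer $t$ we put
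\[
g=\gcd(N,t),\qquad n=N/g,\qquad \tau=t/g,\qquad \Lambda=\lcm(n,t^{K-1}).
\]
Note that $\mu L$ is an integer exactly when $n\mid L$.

We use three known tools.
\begin{itemize}
\item \emph{Long blocks} \cite[Thm.~1]{sjopt}. If $s$ databases store the same $s^{K-1}$ bits of every message, the desired $s^{K-1}$ bits can be retrieved privately with download $\sigma(s)s^{K-1}$.
\item \emph{Composition} \cite{wcj}. Schemes for disjoint parts of the messages, run with independent randomness, form a private scheme. Their downloads add.
\item \emph{Wrap-around filling} \cite{mcn}; see also the filling problem in \cite{wcjhet}. Let integers $0\le\nu_i\le F$ sum to $sF$. Fill an $s\times F$ array row by row, writing each index $i$ in $\nu_i$ consecutive cells. Then every column contains $s$ distinct indices.
\end{itemize}

\section{The Proposed SC-PIR Scheme when $K\ge3$}
The code of \cite{tsc} works on $t-1$ bits. It downloads $t$ bits for all values of its random key but one, for which it downloads $t-1$. We run many copies of it on different groups and correlate their keys, so that the number of cheap copies is constant.

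\subsection{An Example with Three Messages}
Let $N=4$, $K=3$ and $t=2$. For these parameters \cite{wcj} uses $L=16$, and $nt^{K-1}=8$. We use $L=4$.

\subsubsection{Storage Placement Scheme}
Denote the $i$-th bits of the three messages by $a_i,b_i,c_i$. DB1 and DB2 store them for $i=1,2$, and DB3 and DB4 store them for $i=3,4$.

\subsubsection{PIR Scheme}
Let $(v_1,v_2,v_3,v_4)=(000,011,101,110)$, and draw $\xi$ uniformly from these four vectors. DB1 and DB3 receive $x=\xi$, while DB2 and DB4 receive $x=\xi+e_\theta$. For each stored position $i$, a database returns the inner product of $x+v_i$ with $(a_i,b_i,c_i)$, unless $x+v_i=0$. The two answers for position $i$ add up to the desired bit. Table~\ref{tab:one} shows one realization.

\begin{table}[h]
\centering
\caption{Answers for $N=4$, $K=3$, $t=2$ when $\theta=1$ and $\xi=000$}
\label{tab:one}
\begin{tabular}{|c|c||c|c|}\hline
DB1&DB2&DB3&DB4\\\hline
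--&$a_1$&$a_3+c_3$&$c_3$\\
$b_2+c_2$&$a_2+b_2+c_2$&$a_4+b_4$&$b_4$\\\hline
\end{tabular}
\end{table}

\subsubsection{Achievable Rate}
Exactly one $i$ has $v_i=\xi$, so $D=7$ and the rate is $4/7=1/\sigma(2)$.

\subsubsection{Privacy Constraint}
For every $\theta$, DB1 and DB3 see a uniform vector of even weight, and DB2 and DB4 see a uniform vector of odd weight.

\subsection{Coupling FS-PIR Schemes on Different Groups}
On a single group of databases, running through all keys is the symmetrization of \cite{tsc}. The following theorem spreads the keys over many groups. These may overlap, so one database may see several correlated queries.

\begin{theorem}\label{th:couple}
Let $s=s_1s_2\ge2$ with $s_1,s_2\in\Z^+$, and color the databases with $\Z_{s_1}$. Take $s_1^{K-1}$ groups, not necessarily distinct, each containing exactly $s_2$ databases of every color. Give each group its own $(s-1)s_2^{K-1}$ bits of every message, stored at all of its members. Then the $(s-1)s^{K-1}$ desired bits can be retrieved privately with download exactly
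\[
s^K-1=\sigma(s)\,(s-1)s^{K-1}.
\]
\end{theorem}

\begin{IEEEproof}
Let $U_a$ be the set of the $a^{K-1}$ vectors in $\Z_a^K$ with coordinate sum $0$, and let $\Gamma=\Z_{s_1}\times\Z_{s_2}$. Index the groups as $S_v$, $v\in U_{s_1}$. Label the members $j$ of $S_v$ bijectively by $(\chi(j),\lambda_v(j))\in\Gamma$, where $\chi(j)$ is the color of $j$. Cut the data of $S_v$ into short blocks $(v,i)$, $i\in U_{s_2}$, with $s-1$ bits per message. Within a block, call the bits of message $k$ $w_k(\gamma)$, $\gamma\in\Gamma\setminus\{0\}$, and set $w_k(0)=0$.

The user draws $\xi\in U_{s_1}$ and, for each $v$, $\eta_v\in U_{s_2}$, all uniformly and independently. Database $j$ receives
\[
x_j=\xi+\chi(j)e_\theta\qquad\text{and}\qquad y_{j,v}=\eta_v+\lambda_v(j)e_\theta\quad\text{for each $v$ with }j\in S_v.
\]
These vectors are independent, and each is uniform among the vectors with coordinate sum $\chi(j)$ or $\lambda_v(j)$, respectively. This proves privacy.

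For block $(v,i)$, database $j\in S_v$ forms $q=(x_j+v,\,y_{j,v}+i)\in\Gamma^K$ and returns $\sum_kw_k(q_k)$. It omits this bit if $q=0$, when the bit is known to be $0$. As $j$ runs over $S_v$, the entry $q_\theta$ runs over $\Gamma$ and the other entries stay fixed. Subtracting the answer with $q_\theta=0$ from the others gives all desired bits of the block.

The entries of $q$ sum to the label of $j$. Hence $q=0$ exactly when that label is $0$, $v=-\xi$ and $i=-\eta_v$. So exactly one of the $s\cdot s^{K-1}$ answer bits is omitted.
\end{IEEEproof}

\subsection{General Achievable Scheme}
Let $t\ge2$ be an integer, let $\Lambda\mid L$, and put $m=L/t^{K-1}$. A \emph{profile} for $L$ is a list of integers $\beta,\beta_1,\ldots,\beta_N$ such that, for all $j$,
\begin{equation}\label{eq:profile}
\sum_{i=1}^N\beta_i=t\beta,\qquad \beta_j\equiv\mu L\pmod{t-1},\qquad 0\le\beta_j\le\beta,\qquad 0\le\mu m-\beta_j\le m-\beta .
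\end{equation}
Given a profile, we build a scheme with $\beta$ long blocks and serve the remaining bits by Theorem~\ref{th:couple}.

\subsubsection{Storage Placement Scheme}
While two of the $\beta_j$ differ by more than $t-1$, move $t-1$ from the larger to the smaller. This preserves \eqref{eq:profile} and lowers $\sum_j\beta_j^2$. We may therefore assume that all $\beta_j$ lie in $\{b,b+t-1\}$ for some $b$. If $h$ of them take the larger value, then $Nb+h(t-1)=t\beta$, so $g\mid h$. We can thus split the databases into $n$ clusters of size $g$ such that $\beta_j$ has a single value $\beta_{(i)}$ on cluster $i$. Color each cluster bijectively with $\Z_g$.

We have $\sum_i\beta_{(i)}=\tau\beta$. Fill a $\tau\times\beta$ array with multiplicities $\beta_{(i)}$. Each column lists $\tau$ clusters, that is, $t$ databases, and we store one long block on them.

Next, put
\[
z=\frac{m-\beta}{t-1},\qquad
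\nu_i=\frac{\mu L-\beta_{(i)}t^{K-1}}{(t-1)\tau^{K-1}}=\frac{\mu m-\beta_{(i)}}{t-1}\,g^{K-1}.
\]
Modulo $t-1$ we have $\beta\equiv t\beta\equiv N\mu L=tL\equiv m$, so $z$ is an integer. The number $\tau^{K-1}$ divides $n\cdot\mu L=\tau L$ and is coprime to $n$, so it divides $\mu L$. Hence $\mu L-\beta_{(i)}t^{K-1}$ is divisible by the coprime numbers $\tau^{K-1}$ and $t-1$, and $\nu_i$ is an integer.

By \eqref{eq:profile}, $0\le\nu_i\le zg^{K-1}$ and $\sum_i\nu_i=\tau zg^{K-1}$. Fill a $\tau\times zg^{K-1}$ array with multiplicities $\nu_i$, and store $(t-1)\tau^{K-1}$ new bits of every message on the databases of each column.

In total, $\beta t^{K-1}+z(t-1)t^{K-1}=L$ bits of each message are placed. A database in cluster $i$ holds $\beta_{(i)}t^{K-1}+\nu_i(t-1)\tau^{K-1}=\mu L$ of them.

\subsubsection{PIR Scheme}
Retrieve the long blocks separately. Divide the columns of the second array into $z$ batches of $g^{K-1}$. Every column has $\tau$ databases of each color, so Theorem~\ref{th:couple} applies to each batch with $(s_1,s_2)=(g,\tau)$.

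\subsubsection{Achievable Rate}
Every part has rate $1/\sigma(t)$, which proves the first claim below.

\begin{theorem}\label{th:ach3}
Let $2\le t\le N$ be an integer. Every multiple of $\Lambda$ that has a profile is admissible. In particular, $nt^{K-1}$ and $(t-1)\Lambda$ are admissible.
\end{theorem}

For $L=nt^{K-1}$, take $\beta=n$ and all $\beta_j=\tau$. For $L=(t-1)\Lambda$, take $\beta=\beta_1=\cdots=\beta_N=0$.

\section{The Proposed SC-PIR Scheme when $K=2$}
For two messages we download the same kinds of sums as \cite{sjopt}, but the two bits in a sum will in general be stored on different groups.

\subsection{An Example with Two Messages}
Let $N=9$ and $t=3$, for which \cite{wcj} uses $L=27$. We use $W_1=(a_1,a_2,a_3)$ and $W_2=(b_1,b_2,b_3)$.

\subsubsection{Storage Placement Scheme}
Index the databases by $(i,i')\in[3]^2$. Database $(i,i')$ stores $a_i$ and $b_{i'}$.

\subsubsection{PIR Scheme}
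When contacted, a database returns its entry of Table~\ref{tab:two}. The user contacts a uniformly chosen column to get $W_1$, and a uniformly chosen row to get $W_2$. In both cases each database is contacted with probability $1/3$. The download is $4$, so the rate is $3/4=1/\sigma(3)$.

\begin{table}[h]
\centering
\caption{Answer of database $(i,i')$ for $N=9$, $K=2$, $t=3$}
\label{tab:two}
\begin{tabular}{|c||c|c|c|}\hline
&$i'=1$&$i'=2$&$i'=3$\\\hline
$i=1$&$a_1,\ b_1$&$a_1+b_2$&$a_1+b_3$\\
$i=2$&$a_2+b_1$&$a_2,\ b_2$&$a_2+b_3$\\
$i=3$&$a_3+b_1$&$a_3+b_2$&$a_3,\ b_3$\\\hline
\end{tabular}
\end{table}

\subsection{General Achievable Scheme}
\subsubsection{Storage Placement Scheme}
Let $t\mid L$. Let $G_L$ be a disjoint union of $L/t$ complete bipartite graphs, each joining $t$ bits of $W_1$ to $t$ bits of $W_2$. An \emph{assignment} is a list of matchings $E_1,\ldots,E_N$ of $G_L$ with two properties:
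\begin{itemize}
\item every edge lies in one or two of the matchings;
\item the \emph{shared} edges, those lying in two, are pairwise disjoint.
\end{itemize}
Database $j$ stores both ends of each unshared edge of $E_j$. The two owners of a shared edge store one end each, and not the same one. The \emph{load} of a database is the number of bits it stores.

\subsubsection{PIR Scheme}
Extend the shared edges to a fixed perfect matching $\Pi$ of $G_L$. Independently in each component, the user picks a uniform edge $\{a,b\}$ of $\Pi$, where $a$ is a bit of $W_1$. The \emph{active} edges are those at $b$ if $\theta=1$, and those at $a$ if $\theta=2$.

The query to database $j$ is the set of active edges in $E_j$. For an active edge in $\Pi$, the database returns the end or ends that it stores. For any other active edge, it returns the sum of the two ends.

In each component, at most one edge of the matching $E_j$ is active, and each is active with probability $1/t$ for either $\theta$. Components are independent, so the scheme is private.

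\subsubsection{Achievable Rate}
From each component the user gets $a$, $b$ and $t-1$ sums, and these reveal the $t$ desired bits. The rate is $t/(t+1)=1/\sigma(t)$. It remains to balance the loads.

\begin{theorem}\label{th:ach2}
Let $K=2$ and let $2\le t\le N$ be an integer. Suppose that $t\mid L$, that $M=2\mu L$ is an integer, and that $M$ is even or $M\ge t$. Then $L$ is admissible.
\end{theorem}

\begin{IEEEproof}
We construct an assignment with all loads equal to $M$.

\emph{Even $M$.} We use the standard balancing of edge colorings \cite{mcd}. Start from a partition of the edges into $t$ perfect matchings and $N-t$ empty ones. If $|E_j|\ge|E_{j'}|+2$, some component of $E_j\cup E_{j'}$ is a path with one more edge in $E_j$, and we exchange the two matchings along it. This lowers $\sum_j|E_j|^2$. The process ends with every $|E_j|$ equal to the mean $tL/N=M/2$.

\emph{Odd $M\ge t$.} Let $L_1$ be the least positive integer for which $m=L_1/t$ and $M_1=2\mu L_1$ are integers. By minimality, $\gcd(m,M_1)=1$. We have $L=\kappa L_1$, where $\kappa$ and $M_1$ are odd. From $NM_1=2mt^2$ we get $M_1\mid t^2$.

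Put $\gamma=\gcd(M_1,t)$, $M_1=x\gamma$ and $t=y\gamma$. Then $x\mid y^2\gamma$ and $\gcd(x,y)=1$, so $\gamma=xz$ for an integer $z$. The numbers $x$ and $\gamma$ are odd, and
\[
L_1=mxyz,\qquad N/2=my^2z,\qquad (x+1)/2\le my,
\]
where the inequality follows from $M_1\le2L_1$.

Index each side of $G_{L_1}$ by $\Z_{my}\times\Z_\gamma$, with two vertices on opposite sides adjacent when their first coordinates agree modulo $m$. Since $\gamma$ is odd, the edges are partitioned into the matchings
\[
E(\rho,\delta,i)=\bigl\{\bigl((\rho,\,i+\alpha),\,(\rho+m\delta,\,i-\alpha)\bigr):\alpha\in\Z_\gamma\bigr\},\qquad \rho\in\Z_{my},\quad 0\le\delta<y,\quad i\in\Z_\gamma .
\]
Pair up the databases, and index the $N/2$ pairs by $(\rho,\delta,w)$ with $0\le w<z$. Give this pair the $x$ matchings
\[
F_c=E\bigl(\rho+c,\ \delta,\ (\delta+c)z+w\bigr),\qquad |c|\le(x-1)/2 .
\]
For fixed $\delta$, the map $(c,w)\mapsto(\delta+c)z+w$ is a bijection onto $\Z_\gamma$. So every edge is given out exactly once.

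Call the edge of $F_0$ with $\alpha=0$ the \emph{center} of the pair. One member takes the $F_c$ with $c<0$ and half of the non-center edges of $F_0$. The other takes the $F_c$ with $c>0$ and the other half. Each member then has $(M_1-1)/2$ edges. Together with the center they form a matching, because the $(x+1)/2$ values of $\rho+c$ involved are distinct.

The center joins $(\rho,\delta z+w)$ to $(\rho+m\delta,\delta z+w)$. Call a pair \emph{good} if $\delta<\min\{x,y\}$. For good pairs, the residue $\delta z+w$ determines $(\delta,w)$, so their centers are pairwise disjoint. There are $\min\{L_1,N/2\}$ good pairs.

The graph $G_L$ consists of $\kappa$ copies of $G_{L_1}$, and $M\ge t$ means $\kappa L_1\ge N/2$. By indexing the pairs differently in different copies, we can make every pair good in at least one copy. Each pair shares its center in exactly one such copy, and divides its other $\kappa-1$ centers equally between its members. This is an assignment, and every load is $\kappa(M_1-1)+1+(\kappa-1)=M$.
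\end{IEEEproof}

\section{Necessary and Sufficient Conditions to Achieve Capacity}
Our main theorem says that the two constructions reach every admissible size.

\begin{theorem}\label{th:main}
Let $t$ be an integer with $2\le t\le N$.
\begin{itemize}
\item[(1)] For $K\ge3$, $L$ is admissible if and only if $\Lambda\mid L$ and $L$ has a profile \eqref{eq:profile}. The least admissible size is given by \eqref{eq:main3}.
\item[(2)] For $K=2$, $L$ is admissible if and only if $t\mid L$ and $2\mu L$ is an integer that is even or at least $t$. The least admissible size is given by \eqref{eq:main2}.
\end{itemize}
\end{theorem}

The proof examines the case of equality in the converse of \cite{attia}. This strategy was used for linear or decomposable codes in \cite{tsc,zhou,zhu}. The main new step is Lemma~\ref{lem:residue}, which extracts an arithmetic constraint without any algebraic assumption.

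\subsection{Equality in the Capacity Bound}
In this subsection $t$ need not be an integer. We rederive the bound of \cite{attia} in a form whose steps we can track.

Let $W_{k,S}$ be the set of bits of $W_k$ stored at exactly the databases in $S$, and let $\ell_{k,S}=|W_{k,S}|$. By correctness, only non-empty $S$ occur. For $T\subseteq[K]$ and $J\subseteq[N]$, let $Y(T,J)$ consist of all message bits outside $\bigcup_{k\in T,\,S\subseteq J}W_{k,S}$. Define
\[
f_j(T,J)=H(A_j\mid Y(T,J),Q_j),\qquad \Phi(T,J)=\sum_{j\in J}f_j(T,J).
\]
By privacy, $f_j$ does not depend on $\theta$. It is unchanged if $Q_j$ is replaced by $Q$, and it vanishes for $j\notin J$.

Let $\theta\in T$ and $T'=T\setminus\{\theta\}$. Order $J$ as $j_1,j_2,\ldots$ and put $J_i=\{j_i,j_{i+1},\ldots\}$. Then
\begin{align}
\Phi(T,J)&\ge H(A\mid Y(T,J),Q)\label{eq:a}\\
&=\sum_{S\subseteq J}\ell_{\theta,S}+\sum_iH(A_{j_i}\mid A_{j_1},\ldots,A_{j_{i-1}},Y(T',J),Q)\nonumber\\
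&\ge\sum_{S\subseteq J}\ell_{\theta,S}+\sum_if_{j_i}(T',J_i).\label{eq:b}
\end{align}
The equality uses correctness and the chain rule. The last step holds term by term, since $Y(T',J_i)$ contains $Y(T',J)$ and $Z_{j_1},\ldots,Z_{j_{i-1}}$.

Choose the order uniformly at random. Given $J_i$, the element $j_i$ is uniform in $J_i$, so the last sum has mean $\E\sum_i\Phi(T',J_i)/|J_i|$. For non-empty $S\subseteq J$, exactly one $i$ satisfies $j_i\in S\subseteq J_i$. Hence $\E\sum_i\mathbf 1[S\subseteq J_i]/|J_i|=1/|S|$. Induction on $|T|$, with $\theta=k_1$, now gives
\begin{equation}\label{eq:c}
\Phi(T,J)\ge\sum_{S\subseteq J}\sum_{i=1}^{|T|}\frac{\ell_{k_i,S}}{|S|^{i-1}}
\end{equation}
for every enumeration $k_1,k_2,\ldots$ of $T$.

\begin{lemma}\label{lem:tight}
Every capacity-achieving scheme has the following properties.
\begin{itemize}
\item[(i)] $D=\Phi([K],[N])$, every $|Z_j|$ equals $\mu KL$, and every bit is stored $\lfloor t\rfloor$ or $\lceil t\rceil$ times.
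\item[(ii)] If $T\ne[K]$ or $J=[N]$, then \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} are equalities for all choices of $\theta$, order and enumeration.
\item[(iii)] If $K\ge3$ and $|S|\ge2$, then $\ell_{k,S}$ has the same value $\ell_S$ for all $k$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Averaging \eqref{eq:c} over the enumerations of $[K]$ and using Jensen's inequality gives
\[
D\ge\Phi([K],[N])\ge\frac1K\sum_{k,S}\ell_{k,S}\,\sigma(|S|)\ge L\,\sigma\Bigl(\frac{\sum_j|Z_j|}{KL}\Bigr)\ge L\sigma(t).
\]
All of these are equalities. The function $\sigma$ is strictly decreasing, and its slope strictly increases at each integer $s\ge2$. This gives (i).

It also follows that \eqref{eq:c} is tight for $([K],[N])$ and every enumeration. Whenever \eqref{eq:c} is tight for $(T,J)$ and $k_1,k_2,\ldots$, so is every inequality used to derive it. These are \eqref{eq:a} and \eqref{eq:b} for $\theta=k_1$ and every order, and \eqref{eq:c} for $k_2,k_3,\ldots$ and every non-empty subset of $J$. Every enumeration of a proper subset of $[K]$ is a final segment of an enumeration of $[K]$, so (ii) follows.

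For (iii), compare the two enumerations of $T=\{k,k'\}\neq[K]$. We get $\sum_{S\subseteq J}(\ell_{k,S}-\ell_{k',S})(1-1/|S|)=0$ for every $J$. By induction on $|J|$, every term is zero.
\end{IEEEproof}

\subsection{The Structure of the Answers}
For the rest of this section, $t\ge2$ is an integer, the scheme is capacity-achieving, and $S$ ranges over the $t$-subsets of $[N]$. Let $X_S=\bigcup_kW_{k,S}$, and let $Y_S$ consist of all other message bits.

\begin{lemma}\label{lem:struct}
Fix $\theta$ and a value of $Q$ of positive probability. For all $S$ and $j\in S$:
\begin{itemize}
\item[(P1)] the answers are independent and uniform, and they are also independent given $W_k$, for each $k\ne\theta$;
\item[(P2)] $(A_j,Y_S,W_\theta)$ determines $A$;
\item[(P3)] $X_S$ and $Y_S$ are independent given $(A_j,W_\theta)$.
\end{itemize}
Moreover, with $T'=[K]\setminus\{\theta\}$,
\begin{equation}\label{eq:f}
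f_j(T',S)=\frac{\Phi(T',S)}t\quad(j\in S),\qquad f_j(T',[N])=\sum_{S\ni j}f_j(T',S).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Each entropy inequality used below holds for every value of $Q$ separately. Equality on average therefore forces equality at every value of positive probability.

Since $D=\sum_jH(A_j\mid Q_j)$, each answer has entropy equal to its length. Equality in \eqref{eq:a} for $J=[N]$ and $T=[K]$ or $T=[K]\setminus\{k\}$ gives the rest of (P1).

For (P2), use equality in \eqref{eq:b} for $([K],[N])$, listing first the databases outside $S$ and then $j$. Every later position has $|J_i|<t$, so $f_{j_i}(T',J_i)=0$. Hence each later answer is determined by the earlier ones and $W_\theta$. The answers from outside $S$ are functions of $Y_S$, and (P2) follows. By (P2), $f_j(T',S)=H(A\mid Y_S,W_\theta,Q)$ for all $j\in S$, which gives the first part of \eqref{eq:f}.

Finally, order the $t$-subsets in any way. The $X_S$ are independent given $W_\theta$. So for every $j\in[N]$, term by term,
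\[
H(A_j\mid W_\theta)=\sum_SI\bigl(A_j;X_S\mid (X_{S'})_{S'<S},W_\theta\bigr)\le\sum_SI(A_j;X_S\mid Y_S,W_\theta).
\]
Averaged over $Q$, this reads $f_j(T',[N])\le\sum_Sf_j(T',S)$. Equality in \eqref{eq:c} gives $\Phi(T',[N])=\sum_S\Phi(T',S)$, so all these inequalities are tight. This proves the second part of \eqref{eq:f}. Putting $S$ first in the order, we get
\[
I(X_S;Y_S\mid A_j,W_\theta)=I(A_j;X_S\mid Y_S,W_\theta)-I(A_j;X_S\mid W_\theta)=0,
\]
which is (P3).
\end{IEEEproof}

\begin{lemma}\label{lem:residue}
If $K\ge3$, then the remainder of $\ell_S$ modulo $t-1$ is at most $\ell_S/t^{K-1}$ for every $S$.
\end{lemma}

\begin{IEEEproof}
For a fixed query to database $j$, regard $A_j$ as a function of the message realization. For $S\ni j$, call two values $x,x'$ of $X_S$ equivalent if $A_j(x,y)=A_j(x',y)$ for every value $y$ of $Y_S$. Let $C_{j,S}$ be the equivalence class of $X_S$, and let $C_j=(C_{j,S})_{S\ni j}$. Changing one $X_S$ at a time shows that $C_j$ determines $A_j$. The first two steps prove the converse.

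\emph{Step 1: for every $k$, $(A_j,W_k)$ determines $C_j$.}
By privacy, the query to database $j$ is part of a query tuple of positive probability for $\theta=k$. Apply Lemma~\ref{lem:struct} to that tuple. Let $S\ni j$, and let $(x,y)$ and $(x',y')$ be values of $(X_S,Y_S)$ with the same $W_k$ and the same $A_j$. By (P3), $A_j(x',y)=A_j(x,y)$. By (P2),
\begin{equation}\label{eq:same}
A_i(x',y)=A_i(x,y)\quad\text{for all }i\in S.
\end{equation}
Now flip one bit of $y$. This bit is stored on a $t$-set other than $S$, so some $i\in S$ does not store it, and the equality for that $i$ survives. Since $x$ and $x'$ agree on the bits of $W_k$, (P2) restores it for all $i\in S$. By repeated flips, \eqref{eq:same} holds for every $y$. So $x$ and $x'$ are equivalent.

\emph{Step 2: $A_j$ determines $C_j$.}
From now on, fix $\theta$ and a query tuple of positive probability. Since $K\ge3$, there are distinct $k,k'\ne\theta$. Let $w,w'$ be message realizations with $A_j(w)=A_j(w')$. Choose a realization $w^\circ$ that agrees with $w$ on message $k$ and with $w'$ on message $k'$.

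The answers are independent given $W_k$. Hence some realization $u$ agrees with $w$ on message $k$ and satisfies
\[
A_j(u)=A_j(w),\qquad A_i(u)=A_i(w^\circ)\quad(i\ne j).
\]
In the same way, some $u'$ agrees with $w'$ on message $k'$ and satisfies
\[
A_j(u')=A_j(w'),\qquad A_i(u')=A_i(w^\circ)\quad(i\ne j).
\]
Then $A(u)=A(u')$, so by correctness $u$ and $u'$ agree on message $\theta$. Step 1, applied with $k$, $\theta$ and $k'$ in turn, gives $C_j(w)=C_j(u)=C_j(u')=C_j(w')$.

\emph{Step 3: integrality.}
By Step 2 and (P1), $C_j$ is uniform on a set whose size is a power of $2$. Its components are independent, being functions of disjoint sets of bits. Hence each $C_{j,S}$ is uniform on a set whose size divides that power of $2$. So $H(C_{j,S})=H(A_j\mid Y_S)$ is an integer.

Put $I_S=H(A\mid Y_S,W_\theta)$ for the fixed queries. The variables $C_{j,S}$, $j\in S$, are independent by Step 2 and (P1). Together with correctness, this gives
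\[
\sum_{j\in S}H(C_{j,S})=H(A\mid Y_S)=\ell_S+I_S .
\]
Thus $I_S$ is an integer. By (P2), each term on the left is at least $H(A_j\mid Y_S,W_\theta)=I_S$. So $\ell_S-(t-1)I_S$ is a non-negative integer congruent to $\ell_S$ modulo $t-1$, and it is at least the remainder in question.

By \eqref{eq:f} and equality in \eqref{eq:c}, the mean of $I_S$ over the queries is $\ell_S(t^{-1}+\cdots+t^{1-K})$. The mean of $\ell_S-(t-1)I_S$ is therefore $\ell_S/t^{K-1}$, and the lemma follows.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}}
Sufficiency is given by Theorems~\ref{th:ach3} and~\ref{th:ach2}. Conversely, let $L$ be admissible. The fraction $\sigma(t)$ has denominator $t^{K-1}$ in lowest terms and $D$ is an integer. As in \cite{sjopt}, this forces $m=L/t^{K-1}$ to be an integer.

\subsubsection{The case $K\ge3$}
By Lemma~\ref{lem:tight}, $\sum_{S\ni j}\ell_S=\mu L$ for every $j$. So $n\mid L$, and hence $\Lambda\mid L$. Let $\rho_S$ be the remainder of $\ell_S$ modulo $t-1$, and put
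\[
\beta=\sum_S\rho_S,\qquad \beta_j=\sum_{S\ni j}\rho_S .
\]
The first three conditions of \eqref{eq:profile} are immediate. By Lemma~\ref{lem:residue}, the numbers $\ell_S/t^{K-1}-\rho_S$ are non-negative. They sum to $\mu m-\beta_j$ over the sets $S\ni j$, and to $m-\beta$ over all $S$. This gives the fourth condition.

To find the minimum, suppose that $L<nt^{K-1}$, that is, $m<n$. Then $g>1$, since otherwise $\Lambda=nt^{K-1}$. Hence
\[
0\le\beta_j\le\mu m<\tau\le t-1 .
\]
The $\beta_j$ are congruent modulo $t-1$, so they all equal some $b<\tau$. From $Nb=t\beta$ we get $nb=\tau\beta$. Since $\gcd(n,\tau)=1$, we have $\tau\mid b$, and so $b=0$.

Thus $t-1$ divides $\mu L=\tau L/n$, and therefore $(t-1)n\mid L$. Since $t-1$ is coprime to $t$, $L$ is a multiple of $\lcm((t-1)n,t^{K-1})=(t-1)\Lambda$. With Theorem~\ref{th:ach3}, this proves \eqref{eq:main3}.

\subsubsection{The case $K=2$}
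By Lemma~\ref{lem:tight}, $M=2\mu L=|Z_j|$ is an integer. By \eqref{eq:f} and equality in \eqref{eq:c},
\[
H(A_j\mid Q_j)\ge f_j(\{k\},[N])=\frac1t\sum_{S\ni j}\ell_{k,S},\qquad k=1,2 .
\]
If $M$ is odd, each database stores at least $(M+1)/2$ bits of one of the messages. Summing over $j$ gives
\[
L+\frac Lt=D\ge\frac{N(M+1)}{2t}=L+\frac N{2t}.
\]
So $2L\ge N$, which means $M\ge t$.

The admissible sizes with even $M$ are exactly the multiples of $\Lambda$. Every admissible size has $\Lambda\mid2L$, so the only smaller candidate is $\Lambda/2$. It is a multiple of $t$ exactly when $\Lambda/t$ is even. In that case $M=\mu\Lambda$ is odd, and $M\ge t$ is equivalent to $\Lambda\ge N$. This proves \eqref{eq:main2}.\hfill$\blacksquare$

\section{The Minimum Message Size when $t\notin\Z^+$ and $K$ Is Large}
For non-integer $t$, the bits form two layers, stored $\lfloor t\rfloor$ and $\lceil t\rceil$ times. Memory sharing \cite{attia} requires each layer to divide evenly among all databases. Coupled queries remove this requirement.

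\begin{theorem}\label{th:frac}
Let $t=u+p/r<N$, where $u\ge2$ and $0<p<r$ are integers, and assume that $u^{K-2}\ge4Nr$. Then $L$ is admissible if and only if
\[
\mu L,\qquad m_u=\frac{(r-p)L}{r\,u^{K-1}},\qquad m_{u+1}=\frac{pL}{r\,(u+1)^{K-1}}
\]
are all integers. Hence $L^*$ is the least common denominator of $\mu$, $\frac{r-p}{r\,u^{K-1}}$ and $\frac{p}{r\,(u+1)^{K-1}}$.
\end{theorem}

\begin{IEEEproof}
\emph{Necessity.} The hypothesis implies $K\ge3$. By Lemma~\ref{lem:tight}, every database stores $\mu L$ bits of each message, so $\mu L$ is an integer. By the same lemma, each message has $L_u=(r-p)L/r$ bits stored $u$ times and $L_{u+1}=pL/r$ bits stored $u+1$ times. The download $\sigma(u)L_u+\sigma(u+1)L_{u+1}$ is an integer, and its two terms have coprime denominators. So both terms are integers, and hence so are $m_u$ and $m_{u+1}$.

\emph{Sufficiency.} We have $p\,u^{K-1}m_u=(r-p)(u+1)^{K-1}m_{u+1}$. So $(u+1)^{K-1}$ divides $pm_u$, and $u^{K-1}$ divides $(r-p)m_{u+1}$. Both $m_u$ and $m_{u+1}$ are therefore at least $u^{K-1}/r\ge4Nu$.

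Distribute the total $uL_u$ among the databases in integer shares that differ by at most one. The complements of these shares to $\mu L$ also differ by at most one, and they sum to $(u+1)L_{u+1}$. It is thus enough to apply the following claim to $s=u$ and $s=u+1$.

\emph{Claim.} Let $2\le s\le N$, $P=s^{K-1}$ and $m\ge4N(s-1)$ be integers. Let integers $d_1,\ldots,d_N$ differ by at most one and sum to $smP$. Then there is a scheme of rate $1/\sigma(s)$ for messages of $mP$ bits in which database $j$ stores $d_j$ bits of each message.

If $s=N$, use $m$ long blocks. Otherwise write $d_j=d+\epsilon_j$, where $d=\lfloor smP/N\rfloor$, $\epsilon_j\in\{0,1\}$ and $h=\sum_j\epsilon_j\le N-1$. Choose $\rho\equiv d\pmod{s-1}$ with $s-1\le\rho\le2s-3$, and put
\[
\beta_j=s(\rho+\epsilon_j),\qquad \beta=N\rho+h,\qquad z=\frac{m-\beta}{s-1},\qquad \nu_j=\frac{d_j-\beta_jP}{s-1}.
\]
Then $\sum_j\beta_j=s\beta$ and $\beta-\beta_j=(N-s)\rho+h-s\epsilon_j\ge0$. So wrap-around filling places $\beta$ long blocks, with database $j$ in $\beta_j$ of them.

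Modulo $s-1$ we have $\beta_j\equiv d_j$ and $\beta\equiv\sum_jd_j\equiv m$. So $z$ and $\nu_j$ are integers, and $\sum_j\nu_j=szP$. Since $\beta_j\le2s(s-1)\le sm/N$, we have $\nu_j\ge0$. Moreover,
\[
\beta-\beta_j+s-1\le(N-s)(2s-3)+N+s-2\le4(s-1)(N-s)\le m-\frac{sm}N .
\]
Hence $d_j\le\lceil smP/N\rceil\le(m-\beta+\beta_j-s+1)P$, which says that $\nu_j\le(z-1)P$.

Fill an $s\times zP$ array with multiplicities $\nu_j$, and store $s-1$ new bits of every message on each column. Cut the array into $z$ batches of $P$ consecutive columns. Two cells in different rows of one batch are more than $(z-1)P$ apart in the filling order. So within a batch, each database occupies at most one row. Color the databases by their rows, separately for each batch, and apply Theorem~\ref{th:couple} with $(s_1,s_2)=(s,1)$.

The resulting scheme has rate $1/\sigma(s)$. It serves $\beta P+z(s-1)P=mP$ bits per message, of which database $j$ stores $\beta_jP+(s-1)\nu_j=d_j$.
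\end{IEEEproof}

For example, $N=15$, $t=5/2$ and $K\ge9$ give $L^*=2\cdot6^{K-1}$. Memory sharing between $t=2$ and $t=3$ needs $L\ge10\cdot6^{K-1}$.

\section{Discussion and Future Work}
The design of \cite{wcj} places all messages alike and queries each group independently. Under worst-case download, either choice can increase the message size. For integer $t\ge2$ and $K\ge3$, Theorem~\ref{th:main} shows that the size $Nt^{K-1}$ is optimal exactly when $\gcd(N,t)=1$. It also shows that $nt^{K-1}$ can be improved exactly when $\gcd(n,t^{K-1})\ge t$. In this range of $t$ and $K$, a common placement is forced by Lemma~\ref{lem:tight}. For $K=2$ it is not forced, which is why Table~\ref{tab:two} does not contradict the lower bound of \cite{zhu}.

Several questions remain. For non-integer $t$, we have not determined $L^*$ when $1<t<2$, or when $K$ is below the threshold of Theorem~\ref{th:frac}. It would also be useful to know the optimal worst-case download at sizes that are not admissible, as is known for FS-PIR \cite{sjopt}. Finally, for databases of unequal capacity \cite{wcjhet}, the coloring required by Theorem~\ref{th:couple} may not exist, and other ways of coupling the queries may be needed.

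\end{document}
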